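# A Short Convergence Proof for Regret-Minimizing Double Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret-Minimizing Double Oracle (RMDO) solves an extensive-form game by running a regret minimizer on a growing restricted game. Tang, Dinh, McAleer and Yang (2023) showed that its last-window average strategy is an $\epsilon$-Nash equilibrium after $\mathcal O(k|A||S|^2/\epsilon^2-k+\sum_j m(j))$ iterations. By a separate and longer argument, they bounded its overall regret. We derive both theorems from one inequality, proved by adding and subtracting the payoff of a best response that the algorithm has already computed. The proof is non-asymptotic and never considers an equilibrium of a restricted game. For uniform or linear weights, it also lowers the regret charged for infrequent best responses to $2\sum_j m(j)/T$.

## 1. Introduction

Large zero-sum games often have equilibria that use few of the available actions. Double Oracle (DO) methods (McMahan et al., 2003) exploit this by solving a small restricted game and enlarging it with best responses. Bošanský et al. (2014) and McAleer et al. (2021) adapted the method to extensive-form games (EFGs). Online Double Oracle (ODO; Dinh et al., 2022) interleaves the best responses with steps of a no-regret learner.

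Tang et al. (2023) brought the regret-based variants together as RMDO. Their main result, Theorem 3.4, bounds the iterations needed by the last-window average strategy and yields the polynomial complexity of Periodic Double Oracle. Its proof converts regret into an approximate equilibrium of the restricted game, transfers that equilibrium to the full game, and excludes long windows by contradiction. Their Theorem 3.3 bounds the overall regret. Its proof applies the learner's guarantee to truncated windows, assumes that the final window has been reached, and evaluates a series of limits. These are the simplest proofs we know of. Tang et al. (2024) restate the main bound in terms of the size of the final restricted game; we have compared with that statement but not with its proof. More recent work changes the reset rule (Wang et al., 2026) or the restricted-game solver (Li and Huang, 2026), and so analyzes different algorithms.

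In this paper, one lemma replaces both arguments. Within a window, full-game regret is at most the learner's guarantee plus the weight of the iterations since the best responses were last found inside the restricted game. The main theorem comes from the case where this weight is zero. The overall bound is the sum of the lemma over windows. The saving is largest for the overall bound, since the original last-window argument was already brief once its auxiliary lemmas were granted.

Several ingredients are inherited. The decomposition into windows is from Dinh et al., and bounding each window's length separately is from Tang et al. That a best response inside the restricted game controls all deviations is the usual DO stopping principle (see McAleer et al., 2021, Proposition 1). The closest relative of our lemma is the analysis of "less-frequent best response" by Dinh et al. It also adds the gap between full and restricted optima to the restricted regret, but there the algorithm monitors the gap against a threshold. Regret bounds in terms of the experts that have ever been best appear in Gofer et al. (2013).

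## 2. Preliminaries

### 2.1 Zero-Sum Extensive-Form Games

Consider a finite two-player zero-sum EFG with perfect recall, scaled so that payoffs lie in an interval of length one. Player $i$ acts at the information sets (infosets) in $S_i\neq\varnothing$. Let $|S|=|S_1|+|S_2|$, and let $|A|$ be the largest number of actions at an infoset.

Strategies are represented and averaged in sequence form, as usual, so the payoff $v_i(\pi)=v_i(\pi_i,\pi_{-i})$ is bilinear. A **best response** (BR) to $\pi_{-i}$ is a pure strategy maximizing $v_i(\cdot,\pi_{-i})$ in the full game. The **exploitability** of $\pi$ is
$$e(\pi)=\sum_{i=1,2}\max_\sigma v_i(\sigma,\pi_{-i}).$$
This is the sum of the two players' nonnegative gains from deviating. Hence $e(\pi)\le\epsilon$ implies that $\pi$ is an **$\epsilon$-Nash equilibrium** ($\epsilon$-NE).

### 2.2 Regret Minimization

For profiles $\pi^1,\dots,\pi^n$ and nonnegative weights $w_r$ summing to one, the **weighted-average regret** is
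$$\bar R_i=\max_\sigma\sum_r w_r\big[v_i(\sigma,\pi^r_{-i})-v_i(\pi^r)\big].$$
When the two regrets are added, the realized payoffs cancel. Bilinearity then gives the folklore identity
$$e\Big(\sum_r w_r\pi^r\Big)=\bar R_1+\bar R_2.\tag{1}$$

A regret minimizer comes with positive numbers $\alpha_1,\alpha_2,\dots$. After $n$ iterations, it gives the $r$-th one the weight
$$w_{n,r}=\frac{\alpha_r}{\alpha_1+\dots+\alpha_n}.$$
Uniform weights ($\alpha_r=1$) and linear weights ($\alpha_r=r$) both satisfy $w_{n,r}\le 2/n$.

We adopt the regret hypothesis of Tang et al. and name its constant $C$. In any game with at most $|S_i|$ infosets for player $i$ and at most $a$ actions per infoset, whatever the opponent plays,
$$\sum_{r=1}^n w_{n,r}\big[v_i(b,\pi^r_{-i})-v_i(\pi^r)\big]\le C|S_i|\sqrt{a/n}\tag{2}$$
for every $n$ and every strategy $b$ of that game. For example, counterfactual regret minimization (CFR) satisfies (2) with uniform weights and $C=1$ (Zinkevich et al., 2007).

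## 3. Analysis of Regret-Minimizing Double Oracle

RMDO keeps a set of allowed actions at each infoset, and these sets define the **restricted game**. A **frequency function** $m(j)\in\{1,2,\dots\}$ determines how often best responses are computed.

> **Algorithm 1: RMDO** (Tang et al., 2023)
>
> Set $j=0$. At each infoset, allow the action of its owner's BR to uniform play. For $t=1,2,\dots$:
>
> 1. Run one iteration of the regret minimizer in the restricted game.
> 2. If $m(j)$ divides $t$, perform a **check**: output the weighted average $\tilde\pi$ of the profiles in the current window, and compute each player's BR to it.
> 3. If these BRs use any new actions, allow those actions, increase $j$ by one, and start a new **window** with a fresh regret minimizer.

Iterates are regarded as full-game strategies, with a fixed default at infosets that the restricted game cannot reach. We call a check **quiet** if it adds no action. At a quiet check, both BRs are strategies of the restricted game.

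Fix any horizon $T$, and let $T_0,\dots,T_{k-1}$ be the windows into which iterations $1,\dots,T$ fall. Each new window allows a new action somewhere, so $k\le|S||A|$. Window $j$ allows at most $j+1\le k$ actions per infoset. Thus (2) holds in every window with right side $K_i/\sqrt n$, where
$$K_i=C|S_i|\sqrt{\min\{|A|,k\}},\qquad K=K_1+K_2\le C|S|\sqrt{|A|}.$$

Number the iterations of each window from $1$. Let $q_j$ be the position of the last check strictly before the final iteration of $T_j$, with $q_j=0$ if there is none. This check is quiet, because the window continued after it. Checks are $m(j)$ iterations apart, so
$$|T_j|\le q_j+m(j).\tag{3}$$

**Lemma 3.1.** *Let $\pi^1,\dots,\pi^n$ be the first $n$ profiles of a window. Let $q\le n$ be zero or the position of a quiet check. Then every strategy $\sigma$ of player $i$ in the full game satisfies*
$$\sum_{r=1}^n w_{n,r}\big[v_i(\sigma,\pi^r_{-i})-v_i(\pi^r)\big]\le\frac{K_i}{\sqrt n}+\sum_{r=q+1}^n w_{n,r}.$$

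The proof, in Appendix A.1, compares $\sigma$ with the BR computed at position $q$.

### 3.1 Overall Average Strategy

If $t$ is the $r$-th iteration of $T_j$, its global weight is $W_t=\frac{|T_j|}{T}w_{|T_j|,r}$. Let $\bar R_i^T$ be the full-game regret under these weights. By (1), the overall average $\sum_tW_t\pi^t$ has exploitability $\bar R_1^T+\bar R_2^T$. Write $\tau_j=\sum_{r>q_j}w_{|T_j|,r}$, which by (3) is a sum of at most $m(j)$ weights.

**Theorem 3.2.** *For every $T$,*
$$\bar R_i^T\le\frac1T\sum_{j=0}^{k-1}\Big(K_i\sqrt{|T_j|}+|T_j|\,\tau_j\Big),\tag{4}$$
*and $\tau_{k-1}$ may be replaced by zero if $T$ is a quiet check. In particular, for uniform or linear weights,*
$$\bar R_i^T\le K_i\sqrt{\frac kT}+\frac2T\sum_{j=0}^{k-1}m(j).\tag{5}$$

The proof is in Appendix A.2. Weakening (4) gives Theorem 3.3 of Tang et al. in its published form, for arbitrary weights (Appendix B.1).

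**Corollary 3.3.** *For every $T$, we have $\bar R_i^T\le K_i\sqrt{k/T}+4C\sqrt{\sum_jm(j)/T}$. This tends to zero if $\max_j m(j)=o(T)$. Moreover, if $T$ is a quiet check, then*
$$\bar R_i^T\le\mathcal O\left(\sum_{j=0}^{k-2}\frac{|T_j|}{T}\,[m(j)-1]+\sum_{j=0}^{k-1}\frac{\sqrt k\,|S_i|\,|T_j|}{T\sqrt{|T_j|-m(j)+1}}\right)\tag{6}$$
*whenever the right side is defined.*

The condition on $T$ in (6) is implicit in the original proof, which takes the part of the final window after its last check to be empty. Appendix B.2 shows that it cannot simply be deleted. With uniform or linear weights, any other horizon costs at most an extra $2m(k-1)/T$, by (4). This is absorbed in (6) once $|T_{k-1}|\ge m(k-1)^2$. For these weights and a fixed frequency function, (6) therefore holds at all large $T$.

### 3.2 Last-Window Average Strategy

At a quiet check we may take $q=n$ in Lemma 3.1, and the last sum disappears. This gives the main theorem with explicit constants.

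**Theorem 3.4.** *For every $\epsilon>0$, some quiet check outputs an $\epsilon$-NE of the full game. The first such iteration $T$ satisfies*
$$T\le k\left\lceil\frac{K^2}{\epsilon^2}\right\rceil-k+\sum_{j=0}^{k-1}m(j),\qquad\text{where } K^2\le C^2|A||S|^2.\tag{7}$$
*Thus the last-window average strategy needs $\mathcal O\big(k|A||S|^2/\epsilon^2-k+\sum_jm(j)\big)$ iterations.*

The proof is in Appendix A.3. Here $k$ counts only the windows used up to time $T$. The proof applies (2) only to the restricted games, which are nested. So $|S|$ in (7) may be replaced by the number of infosets of the last restricted game, the parameter used by Tang et al. (2024).

## 4. Schemes of Frequency Function

We use the cost model of Tang et al. (2023), in which an iteration and a check each cost $\mathcal O(|S|)$ samples.

### 4.1 Extensive-Form Online Double Oracle

**Corollary 4.1.** *If $m\equiv1$, then $\bar R_i^T\le\mathcal O(|S_i|k/\sqrt T)$. The overall average strategy reaches an $\epsilon$-NE with $\mathcal O(|S|^3k^2/\epsilon^2)$ samples.*

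*Proof.* Put $\sum_jm(j)=k$ and $K_i\le C|S_i|\sqrt k$ in Corollary 3.3. By (1), $\mathcal O(|S|^2k^2/\epsilon^2)$ iterations suffice, each with one check. ∎

### 4.2 Periodic Double Oracle

**Corollary 4.2.** *Let $m\equiv c$ and $N=\lceil C^2|A||S|^2/\epsilon^2\rceil$. The last-window average strategy reaches an $\epsilon$-NE within $k(N+c-1)$ iterations and with $\mathcal O\big(k|S|(N+c+N/c-1/c)\big)$ samples. This is polynomial in $|S|$, $|A|$, $c$ and $1/\epsilon$.*

*Proof.* The iteration count follows from (7). There are at most $T/c$ checks, so the cost is $\mathcal O\big(|S|T(1+1/c)\big)$. Finally, $k\le|S||A|$. ∎

## 5. Conclusion

Both convergence guarantees of RMDO follow from one comparison. The best response from a quiet check lies in the restricted game, so the learner competes with it throughout the window. No strategy of the full game can get ahead of that response except in the iterations after the check.

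## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

Let $b$ be player $i$'s BR from the check at position $q$, or any restricted strategy if $q=0$. The left side equals
$$\sum_{r=1}^n w_{n,r}\big[v_i(b,\pi^r_{-i})-v_i(\pi^r)\big]+\sum_{r=1}^n w_{n,r}\big[v_i(\sigma,\pi^r_{-i})-v_i(b,\pi^r_{-i})\big].$$
The first sum is at most $K_i/\sqrt n$ by (2), since $b$ belongs to the restricted game. In the second sum, the terms with $r\le q$ total at most zero, since $b$ maximizes $\sum_{r\le q}\alpha_r v_i(\cdot,\pi^r_{-i})$ over the full game. Each remaining term is at most $w_{n,r}$. ∎

### A.2 Proof of Theorem 3.2

Fix $\sigma$ and apply Lemma 3.1 to each window with $n=|T_j|$ and $q=q_j$. If $T$ is a quiet check, we may instead take $q=n$ in the last window. Multiplying by $|T_j|/T$ and adding gives (4). For (5), use $\sum_j\sqrt{|T_j|}\le\sqrt{kT}$ and $|T_j|\tau_j\le2m(j)$. ∎

### A.3 Proof of Theorem 3.4

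Let $T$ be any horizon such that no quiet check before $T$ outputs an $\epsilon$-NE. If $q_j>0$, then (1) and Lemma 3.1 with $n=q=q_j$ show that the output $\tilde\pi$ of that check satisfies
$$\epsilon<e(\tilde\pi)\le K/\sqrt{q_j}.$$
Hence $q_j\le\lceil K^2/\epsilon^2\rceil-1$, which also holds when $q_j=0$. Summing (3) over $j$ gives (7). Since $k\le|S||A|$, the horizons under consideration are bounded. So a first successful quiet check exists, and it is itself such a horizon. ∎

## Appendix B. Additional Details of the Overall Regret Bound

This appendix relates (4) to the published formula (6). Theorems 3.2 and 3.4 do not depend on it.

### B.1 Proof of Corollary 3.3

Hypothesis (2) forces the weights to be spread out, by the standard coin-tossing lower bound for regret. Run the learner in matching pennies with payoffs $0$ and $1$, against independent fair signs $\xi_r$. Its expected weighted payoff is $\frac12$, while the better action in hindsight earns $\frac12+\frac12|\sum_rw_{n,r}\xi_r|$. Khinchin's inequality states that $\mathbb E|\sum_r x_r\xi_r|\ge\|x\|_2/\sqrt2$ for every real vector $x$ (Szarek, 1976). Together with (2), it gives
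$$\Big(\sum_rw_{n,r}^2\Big)^{1/2}\le 2\sqrt2\cdot C\sqrt{2/n}=\frac{4C}{\sqrt n}.$$
By Cauchy–Schwarz, $|T_j|\tau_j\le4C\sqrt{m(j)|T_j|}$. Substitute this into (4).

The first claim follows from $\sum_j\sqrt{|T_j|}\le\sqrt{kT}$ and $\sum_j\sqrt{m(j)|T_j|}\le\sqrt{T\sum_jm(j)}$. The limit follows because $k\le|S||A|$.

For (6), drop $\tau_{k-1}$ and use $K_i\le C|S_i|\sqrt k$ together with
$$\sqrt{m(j)|T_j|}\le\sqrt{|T_j|}+[m(j)-1]\,|T_j|,\qquad \sqrt{|T_j|}\le\frac{|T_j|}{\sqrt{|T_j|-m(j)+1}}.\qquad∎$$

### B.2 Example of a Horizon Between Checks

Consider the matrix game with columns $L,R$ and row-player payoffs $U=(0,0)$ and $D=(\frac12,-\frac12)$. Break ties toward $U$ and $L$. Use uniform weights, $m(0)=1$ and $m(1)=2h$, where $h\ge3$. The initial restricted game is $\{U\}\times\{R\}$, and the check at $t=1$ adds $L$.

All restricted payoffs are now zero. Let the column player mix uniformly at $t=2$. Afterwards, let it play $L$ when $t\bmod 2h\in\{1,\dots,h\}$ and $R$ otherwise. This is consistent with (2) for $C=2$: a learner may follow any script until it first sees a nonzero payoff vector and then switch to CFR, adding at most one to its cumulative regret.

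At each later check, $R$ has more weight than $L$ in the window, so the check is quiet and $k=2$. At $T=3h$, the row player's average regret against $D$ is $(h-3)/(6h)$, which tends to $1/6$. The right side of (6) is $\mathcal O(h^{-1/2})$. Thus (6) cannot hold at all horizons with a constant independent of $m$, whereas (4) and (5) do.
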